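# SHARP GROWTH LIMITS FOR CONVEX DUALITY IN THE OPTIMAL CONTROL OF DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a controlled diffusion with smooth coefficients and compact control set has a Lyapunov weight γ, and its continuous non-negative cost is o(γ), then the value function is the upper envelope of the smooth subsolutions of the Bellman equation. We show that o(γ) cannot be replaced by O(γ), even for smooth control-affine problems. On an open set of initial states, and up to a common additive constant, the envelope and the value can then be any functions $0\le g_0\le g_1\le1$ of one coordinate, with $g_0$ lower semi-continuous and $g_1$ lower semianalytic. Nor can the existence of γ be replaced by non-explosion under every control. The examples are degenerate, and controls are adapted to the driving Brownian motion.

## 1. Introduction

Let a state in $\mathbf R^n$ evolve according to

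$$dx_s=b(s,x_s,u_s)\,ds+\sigma(s,x_s,u_s)\,dw_s,\qquad x_t=x. \tag{1.1}$$

The coefficients are smooth, and the control $u$ takes values in a compact set $Y$ and is adapted to the Brownian motion $w$. For a continuous running cost $l\ge0$ put

$$J^u(t,x)=E\int_t^T l(s,x_s,u_s)\,ds,\qquad \psi(t,x)=\inf_uJ^u(t,x). \tag{1.2}$$

Fleming and Vermes [8] proved, without ellipticity, that ψ equals the upper envelope Ψ of the smooth subsolutions of the Hamilton-Jacobi-Bellman equation. They assume bounded coefficients, a cost of polynomial growth, and a finite horizon or strict discounting. They point out that these three assumptions can be relaxed, since they only serve to produce a Lyapunov weight γ with $l=o(\gamma)$. We ask how far the relaxation can go.

Our main result, Theorem 2, says that nothing but $\Psi\le\psi$ survives when $l$ has the same order as γ. Take any functions $0\le g_0\le g_1\le1$ on the line, with $g_0$ lower semi-continuous and $g_1$ lower semianalytic. We construct a problem in $\mathbf R^{10}$ in which $\Psi=8+g_0$ and $\psi=8+g_1$, as functions of the first coordinate, on an open set of initial states. Both regularity conditions are necessary. The data are $C^\infty$, the control set is a ball, the control enters only the drift and does so affinely, and γ and $l$ grow at most linearly. Such a problem can therefore have a duality gap on an open set, and a finite value function that is not Borel measurable.

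The same construction gives a limit for each of the three assumptions.

* For bounded coefficients with $\|\sigma\|\le1$, duality holds for costs $O(e^{a|x|^2})$ if $a<1/(2T)$. It can fail for every $a>1/(2T)$ (Theorem 3).
* Suppose $|b|+|\sigma|^2=O(\Gamma(|x|))$, with $\Gamma\geq1$ smooth and non-decreasing. Duality holds for bounded costs if $\int^\infty dr/\Gamma=\infty$. For every other Γ it can fail, even when no control causes an explosion from any initial state (Theorem 4).
* Strict discounting cannot be replaced by almost sure termination under every control, even for bounded smooth data (Theorem 5).

The positive statements follow from [8] by localization (§3), and the contribution lies in the examples. They rest on a smooth state constraint which adapted controls can always satisfy approximately, but can satisfy exactly only when a parameter belongs to a prescribed $G_\delta$ set (§4). Any violation sets a planar martingale in motion, and this martingale never returns to the origin. The behaviour of the system at infinity then turns an arbitrarily small violation into a cost of order one (§§5–8).

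The duality of [8] was later approached through Krylov's shaking of the coefficients [12], [5]. Occupation measures were identified with relaxed controls in great generality in [4], [13]. El Karoui and Tan [7] prove that strong and weak formulations have the same value under regularity and uniform integrability conditions. The recent duality formulas of Bank and de Feo [2] take the envelope property as their hypothesis in the non-smooth case.

The obstruction in §4 is a version of Tsirelson's example [16]. The closest uses of such examples in control that we know are by Wang and Zhang [17] and by Cox and Robinson [6], the latter also based on a rotation in the plane. There a weakly optimal equation has no strong solution, but no gap between the values is obtained. Non-Borel value functions are classical for discrete-time models with Borel data [3]. Smooth uncontrolled equations can lose Hölder regularity [9].

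For autonomous deterministic systems, forward completeness under all inputs from a compact set implies bounded reachable sets [14] and the existence of a Lyapunov weight [1]. Theorem 4 shows that both results fail for diffusions.

## 2. Formulation of the problem

Until §8 the horizon $T$ is finite. The coefficients $b,\sigma$ are $C^\infty$ in $(t,x,y)$, the set $Y$ is a compact subset of a Euclidean space, and $l\ge0$ is continuous. The class $\mathcal U$ consists of the $Y$-valued processes that are progressively measurable for the augmented filtration of $w=(w^1,\dots,w^n)$. We write

$$A^y=\partial_t+b(t,x,y)\cdot D+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(t,x,y)D^2\big).$$

The system is *conservative* if (1.1) does not explode for any $(t,x)$ and any $u\in\mathcal U$. A problem is *control-affine* if $Y$ is a closed ball, $b$ is affine in $y$, and σ and $l$ do not depend on $y$.

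A *weight* is a positive function $\gamma\in C^{1,2}([0,T]\times\mathbf R^n)$ which tends to infinity as $|x|\to\infty$, uniformly in $t$, and satisfies $-A^y\gamma\ge\alpha\gamma$ for some $\alpha>0$ and all $y\in Y$. It is *two-sided* if also $-A^y\gamma\le\bar\alpha\gamma$ for some $\bar\alpha$, as in [8, Lemma 2.1]. Given a weight, Itô's formula yields, for every control,

$$E\int_t^T\gamma(s,x_s)\,ds\le\frac{\gamma(t,x)}\alpha,\qquad P\Big(\sup_s|x_s|\ge R\Big)\le\frac{\gamma(t,x)}{\inf_{s,\,|\xi|\ge R}\gamma(s,\xi)}. \tag{2.1}$$

In particular a system with a weight is conservative.

A *subsolution* is a function $\Phi\in C^{1,2}([0,T]\times\mathbf R^n)$ with $\Phi(T,\cdot)\le0$ and $A^y\Phi+l\ge0$ for all $y\in Y$. The dual value is

$$\Psi(t,x)=\sup\{\Phi(t,x):\ \Phi\text{ is a subsolution bounded from above}\}.$$

We check in §3 that the growth class used in [8] gives the same supremum. For a conservative system and such a Φ, Itô's formula, localization and Fatou's lemma give

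$$\Phi(t,x)\le E\int_t^{t'}l(s,x_s,u_s)\,ds+E\,\Phi(t',x_{t'}),\qquad t\le t'\le T. \tag{2.2}$$

Since zero is a subsolution, $0\le\Psi\le\psi$.

A function $g$ is *lower semianalytic* if all the sets $\{g<a\}$ are analytic. The next lemma lists restrictions which any example must respect.

**LEMMA 2.1.** *For a conservative system, $\Psi(t,\cdot)$ is lower semi-continuous and $\psi(t,\cdot)$ is lower semianalytic. If $l$ is bounded, then $\psi(t,\cdot)$ is upper semi-continuous.*

PROOF: The function Ψ is a supremum of continuous functions.

With the $L^2(ds\times dP)$ metric, $\mathcal U$ is a Polish space. Let $(x_k,u_k)\to(x,u)$. If the coefficients are cut off outside a ball, Gronwall's inequality shows that the solutions converge uniformly in probability. The solution for $(x,u)$ stays in a large ball with probability close to one, so the same convergence holds without the cut-off.

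Hence $(x,u)\mapsto J^u(t,x)$ is lower semi-continuous by Fatou's lemma, and $\{\psi(t,\cdot)<a\}$ is the projection of a Borel set. If $l$ is bounded, each $J^u(t,\cdot)$ is continuous, and their infimum is upper semi-continuous. ∎

## 3. Duality below the weight

We need only the following case of [8, Theorems 1–3].

**(FV)** *If $b,\sigma$ are smooth, $l$ is continuous, and all three have compact support in $x$, then the value function is the supremum of the subsolutions.*

**LEMMA 3.1.** *Let γ be a weight and $\varepsilon>0$. Suppose that $\Phi\in C^{1,2}$ satisfies $\Phi\le K$ and $\Phi(T,\cdot)\le0$, and that $A^y\Phi+l\ge0$ on $\{\varepsilon\gamma\le K\}$ for all $y$. Then there is a compactly supported subsolution $\tilde\Phi$, vanishing at time $T$, with $\tilde\Phi\ge\Phi-\varepsilon\gamma-\varepsilon$.*

PROOF: Choose a smooth convex function ϑ that vanishes on $(-\infty,0]$ and satisfies $0\le\vartheta'\le1$ and $\vartheta(a)\ge a-\varepsilon$. Put $\tilde\Phi=\vartheta(\Phi-\varepsilon\gamma)$. It vanishes at time $T$ and outside the compact set $\{\varepsilon\gamma\le K\}$. On that set, convexity gives

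$$A^y\tilde\Phi\ge\vartheta'\cdot(A^y\Phi-\varepsilon A^y\gamma)\ge-\vartheta'\,l\ge-l.\qquad∎$$

If Φ is a subsolution with $\Phi^+=o(\gamma)$, then $\Phi-\varepsilon\gamma$ is a subsolution bounded from above. So every class lying between the subsolutions produced by Lemma 3.1 and those with $\Phi^+=o(\gamma)$ has envelope Ψ. This includes the subsolutions in the class $C^2_\gamma$ of [8].

The next theorem is essentially what is asserted in the remark following Lemma 2.1 of [8]. We prove it in the form that will be shown to be sharp.

**THEOREM 1.** *If the system has a weight γ and $\sup_{t,y}l(t,x,y)/\gamma(t,x)\to0$ as $|x|\to\infty$, then $\psi=\Psi$.*

PROOF: Fix $(t,x)$ and $\varepsilon>0$. Choose a continuous compactly supported $l_0$ with $0\le l_0\le l\le l_0+\varepsilon\gamma$, and let $K=T\sup l_0$. By (2.1), replacing $l$ by $l_0$ lowers the value at $(t,x)$ by at most $\varepsilon\gamma(t,x)/\alpha$.

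Multiply $b$ and σ by a smooth cut-off equal to one on a ball. By (2.1), we can take the ball so large that the value at $(t,x)$ changes by at most ε, and that the coefficients are unchanged on $\{\varepsilon\gamma\le K\}$. By (FV), the truncated problem has a subsolution $\Phi\le K$ with

$$\Phi(t,x)\ge\psi(t,x)-\varepsilon\gamma(t,x)/\alpha-2\varepsilon.$$

Apply Lemma 3.1 and let $\varepsilon\to0$. ∎

## 4. A constraint of Tsirelson type

Let $W$ be a real Brownian motion in a time variable τ. Let $\kappa(\tau)$ be smooth, with $0\le\kappa\le1$ and $|\kappa'|\le1$, and put $\rho=\kappa\sin^2\tau$. Fix a real function $\zeta\in C_c^\infty(\mathbf C)$ equal to one on the closed unit disc. For a bounded complex control $v$ consider

$$dX=dW,\qquad dZ=v\,d\tau,\qquad dH=\big[\zeta(Z)\operatorname{Im}(\bar Zv)-\kappa^2\sin^2\tau\,\tanh X\big]d\tau. \tag{4.1}$$

Here $X$ and $H$ are real and $Z$ is complex. The pair $(Z,H)$ is Brockett's nonholonomic integrator with a random forcing term. Define the *defect*

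$$\phi=\arctan H+i\arctan(|Z|^2-\rho^2). \tag{4.2}$$

On an interval where $\phi\equiv0$ and $\rho>0$, we can write $Z=\rho e^{i\theta}$ with θ locally Lipschitz. Since $\operatorname{Im}(\bar ZZ')=\rho^2\theta'$, equation (4.1) gives

$$\theta'=\frac{\tanh X}{\sin^2\tau}\quad\text{a.e.} \tag{4.3}$$

**LEMMA 4.1.**

*(a) Let $\mathcal G$ be a σ-field independent of $W$. Suppose that κ and the initial values are $\mathcal G$-measurable, and that $v$ is progressively measurable for the augmentation of $\mathcal G\vee\mathcal F^W_\tau$. Then, almost surely on the event $\{\phi\equiv0\text{ on }[0,1]\}$, the function κ has arbitrarily small positive zeros.*

*In (b) and (c), let κ and $X_0$ be deterministic and let $Z_0=H_0=0$.*

*(b) If κ has arbitrarily small positive zeros, some $W$-adapted control with $|v|\le3$ gives $\phi\equiv0$ on $[0,1]$.*

*(c) For every κ and every $\varepsilon>0$, some $W$-adapted control with $|v|\le3$ gives $|Z_\tau|=\rho(\tau)$ and $|\phi_\tau|\le|H_\tau|\le\varepsilon\tau$ for all $\tau\ge0$.*

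PROOF: (a) Fix a rational $\delta\in(0,1)$. Let $G$ be the event that $\phi\equiv0$ and $\kappa>0$ on $(0,\delta]$. It suffices to show $P(G)=0$.

Put $U_\tau=Z_\tau/|Z_\tau|$, with $U_\tau=0$ if $Z_\tau=0$, and let $F=1_GU_\delta$. By (4.3), for $k>2/\delta$,

$$F=1_G\,U_{1/k}\exp\Big(i\int_{1/k}^\delta\frac{\tanh X_\tau}{\sin^2\tau}\,d\tau\Big). \tag{4.4}$$

Choose $0\le h\in C_c^\infty(1,2)$ with $\int h(\tau)\tau^{-2}d\tau=1$, and set $h_k(\tau)=h(k\tau)/k$. Then $\|h_k'\|_{L^2}^2=\|h'\|_{L^2}^2/k$.

By independence, random variables measurable for $\mathcal G\vee\sigma(W)$ may be viewed as functions on a product space whose second factor is Wiener space. Let $T_k$ act on them by replacing $W$ with $W+h_k$. By the Cameron-Martin theorem, $T_k$ preserves almost sure identities, and

$$E|T_k\xi|\le e^{\|h_k'\|_{L^2}^2/2}\,\|\xi\|_{L^2}.$$

We have $T_k\xi\to\xi$ in $L^1$ when ξ is bounded and continuous in $W$. Such variables are dense in $L^2$, so $T_kF\to F$ in $L^1$.

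On the other hand, $h_k$ vanishes on $[0,1/k]$, so $T_kU_{1/k}=U_{1/k}$ by adaptedness. The integral in (4.4) changes by

$$\Delta_k=\int_{1/k}^{2/k}\frac{\tanh(X_\tau+h_k(\tau))-\tanh X_\tau}{\sin^2\tau}\,d\tau.$$

The substitution $\tau\mapsto\tau/k$ and the mean value theorem show that $\Delta_k\to\cosh^{-2}X_0\in(0,1]$. By (4.4), on $G$ the variable $T_kF$ equals either $0$ or $e^{i\Delta_k}F$, while $|F|=1$. Hence

$$\liminf_k|T_kF-F|>0\quad\text{on }G.$$

Fatou's lemma gives $P(G)=0$.

(b) For $0<\tau\le1$ let $z(\tau)>0$ be the last zero of κ in $(0,\tau]$, and set

$$Z_\tau=\rho(\tau)\exp\Big(i\int_{z(\tau)}^\tau\frac{\tanh X_s}{\sin^2s}\,ds\Big).$$

This process is continuous and adapted, and it vanishes where ρ does. On each component of $\{\rho>0\}$ it is $C^1$, with $|Z'|^2\le|\rho'|^2+\kappa^2\le5$. It is therefore Lipschitz. Take $v=Z'$ on $\{\rho>0\}$ and $v=0$ elsewhere. Then $Z'=v$ and $H'=0$ almost everywhere.

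(c) Take $Z=\rho e^{i\theta}$ with $\theta_0=0$ and $\theta'=\tanh X/(\sin^2\tau+\varepsilon)$, and let $v=Z'$. Again $|v|^2\le5$, and

$$H'=-\kappa^2\tanh X\,\frac{\varepsilon\sin^2\tau}{\sin^2\tau+\varepsilon}.$$

Thus $|H'|\le\varepsilon$. ∎

A one-dimensional record of the defect could be cancelled by a suitable initial value. A planar martingale cannot. From now on $B=w^2+iw^3$.

**LEMMA 4.2.** *Let $M=M_0+\int f\,dB$ be defined on a stochastic interval $[0,t^*)$, with $f$ complex-valued. Almost surely on the event that $M_t\to0$ as $t\uparrow t^*$, we have $M\equiv0$ and $f=0$ for almost every $t<t^*$.*

PROOF: On an extension of the probability space, $M$ is a planar Brownian motion started at $M_0$ and run with the clock $\int|f|^2dt$ [15, Ch. V, §2]. Almost surely this Brownian motion has no limit at infinity and does not visit the origin at a positive time. On the given event the total clock must therefore be zero. ∎

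**LEMMA 4.3.** *Let $Q\ne\mathbf R^3$ be a $G_\delta$ subset of $\mathbf R^3$. There is a smooth function $\kappa:\mathbf R\times\mathbf R^3\to[0,1]$, with all derivatives bounded and $|\partial_\tau\kappa|\le1$, such that $\kappa(\cdot,a)$ has arbitrarily small positive zeros if and only if $a\in Q$.*

PROOF: Write $Q=\bigcap_{j\ge1}Q_j$ with decreasing open sets $Q_j\ne\mathbf R^3$. For $i\in\mathbf Z$ define the closed sets

$$C_{ij}=\{a:\ 2^i\le\operatorname{dist}(a,\mathbf R^3\setminus Q_j)\le2^{i+1}\}.$$

For fixed $j$, a point of $Q_j$ lies in one or two of these sets, and any other point lies in none. Enumerate the pairs $(i,j)$ to obtain a sequence $C_1,C_2,\dots$. Then $a\in Q$ exactly when $a\in C_m$ for infinitely many $m$.

The set

$$(\{0\}\times\mathbf R^3)\cup\bigcup_m(\{1/m\}\times C_m)$$

is closed. Write its complement as a countable union of open balls. Take for κ a sum of non-negative bump functions, each positive exactly on one of these balls, with sufficiently small positive coefficients. ∎

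## 5. Costs of the order of the weight

By Lemma 2.1 and the inequality $\Psi\le\psi$, the order and regularity conditions on $g_0,g_1$ in the following theorem are necessary.

**THEOREM 2.** *Let $g_0,g_1:\mathbf R\to[0,1]$ satisfy $g_0\le g_1$, with $g_0$ lower semi-continuous and $g_1$ lower semianalytic. There is a control-affine problem on $[0,4]\times\mathbf R^{10}$, with $C^\infty$ coefficients and cost, which has the following properties.*

*(a) It has a two-sided weight γ comparable to $1+|x|$, and $0\le l\le C\gamma$.*

*(b) For a non-empty open set $O\subset\mathbf R^9$ and all $x=(p,x')\in\mathbf R\times O$,*

$$\Psi(0,x)=8+g_0(p),\qquad\psi(0,x)=8+g_1(p).$$

PROOF: **1. Encoding the two functions.** Let $\nu\ge0$ be smooth and bounded, with $\nu(r)=r^2$ for $|r|\le2$. The set $\{(p,r):g_0(p)\le\nu(r)\}$ is closed, so it is the zero set of a smooth function $f:\mathbf R^2\to[0,1]$.

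The set

$$\mathcal A=\{(p,r):\ g_1(p)<\nu(r)\}$$

is analytic, and $f=0$ on it. Every analytic subset of $\mathbf R^2$ is the projection of a relatively closed subset of $\mathbf R^2\times([0,1]\setminus\mathbf Q)$ [11, §14]. Hence $\mathcal A$ is the projection of a $G_\delta$ set $Q\subset\mathbf R^2\times[0,1]$. Let $\kappa(\tau,p,r,q)$ be given by Lemma 4.3 for this $Q$.

**2. The dynamics.** The state is $x=(p,r,q,Z,H,V,X,S)$, with $Z,V$ complex and the other coordinates real. The control set is the closed ball of radius 4 in $\mathbf R^7$. Put

$$O=\{|(r,q,Z,H,V)|<1,\ X\in\mathbf R,\ S>1\}.$$

For $j=1,\dots,4$, let $\beta_j$ be the square of a smooth function, positive exactly on $(j-1,j)$, with integral one. In each of the following periods, the coordinates not mentioned stay constant.

*On $[0,1]$:* $\ d(r,q,Z,H,V)=\beta_1u\,dt$.

*On $[1,2]$:* the triple $(X,Z,H)$ follows (4.1) in the time $\tau=\int_1^t\beta_2$, with $\kappa=\kappa(\tau,p,r,q)$ and $v=u^1+iu^2$. That is, the drifts in (4.1) are multiplied by $\beta_2$, and $dX=\sqrt{\beta_2}\,dw^1$. In addition,

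$$dV=\sqrt{\beta_2}\,\phi\,dB.$$

*On $[2,3]$:*

$$dS=\sqrt{\beta_3}\,\frac{S^2}{\sqrt{1+\eta S^2}}\,dw^1,\qquad\eta=f(p,r)+\tanh|V|^2\in[0,2]. \tag{5.1}$$

*On $[3,4]$:* the state is at rest.

The coefficients are smooth, and all of them except that of $S$ are bounded. Let $\hat x$ denote the nine coordinates other than $S$, and put

$$\gamma_0=\sqrt{1+S^2}+\sqrt{1+|\hat x|^2}.$$

Since $S^4(1+S^2)^{-3/2}\le\sqrt{1+S^2}$, we have $|A^y\gamma_0|\le K\gamma_0$ for some $K$. Thus $\gamma=e^{-(K+1)t}\gamma_0$ satisfies $\gamma\le-A^y\gamma\le(2K+1)\gamma$.

**3. The cost.** A solution of (5.1) starting from $S>0$ stays positive. If $\eta>0$, the coefficient has linear growth, so the solution is a martingale and its mean at time 3 is $S$. If $\eta=0$, it is the reciprocal of a three-dimensional Bessel process run for unit time, the classical strict local martingale [10]. Its mean at time 3 is then

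$$m(S)=S\,\big(2\mathcal N(1/S)-1\big)\in(0,1),$$

where $\mathcal N$ is the standard normal distribution function. For $S\ge1$,

$$D(S):=4\big(S-m(S)\big)=8S\,\mathcal N(-1/S)\ge8\,\mathcal N(-1)>1. \tag{5.2}$$

Choose a smooth $\lambda\ge0$ with $\lambda(S)=1+S$ for $S\ge0$ and $\lambda(S)=0$ for $S\le-1$. Choose a smooth $\mu:\mathbf R\to[0,1]$ with $\mu=1-m$ on $[1,\infty)$. Define

$$l=4\beta_1(t)\mu(S)+\beta_4(t)\big(\nu(r)+4\lambda(S)\big).$$

This gives (a).

Fix an initial state in $\mathbf R\times O$, and let $S$ denote its last coordinate. Conditioning at time 2, we obtain for every control

$$J^u(0,x)=8+E\big[\nu(r)+D(S)\,1_{\{\eta>0\}}\big], \tag{5.3}$$

where $r$ and η are evaluated at time 2.

**4. The value ψ.** On $\{\eta=0\}$ we have $V=0$ at time 2. By Lemma 4.2 and continuity, the defect then vanishes throughout the second period.

Let $\mathcal G$ be generated by $w$ up to time 1 and by the whole paths of $w^2,\dots,w^{10}$. It is independent of $W=\int\sqrt{\beta_2}\,dw^1$. Since $\beta_2>0$ on $(1,2)$, the filtration of $w$ in the second period is $\mathcal G\vee\mathcal F^W_\tau$, up to null sets. The parameters $(p,r,q)$ in this period are $\mathcal G$-measurable.

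Lemmas 4.1(a) and 4.3 now give $(p,r,q)\in Q$, and so $\nu(r)>g_1(p)$, almost surely on $\{\eta=0\}$. On $\{\eta>0\}$ the expression in brackets in (5.3) exceeds 1, by (5.2). Thus $\psi(0,x)\ge8+g_1(p)$.

Conversely, take $r\in[0,2]$ with $r^2>g_1(p)$, and $q\in[0,1]$ with $(p,r,q)\in Q$. A constant control of norm at most $1+\sqrt5<4$ reaches these values of $r,q$, together with $Z=H=V=0$, at time 1. The control of Lemma 4.1(b) then keeps $V=0$. Since $f(p,r)=0$, the cost is $8+r^2$. Letting $r^2\downarrow g_1(p)$ proves $\psi(0,x)=8+g_1(p)$.

**5. The upper bound for Ψ.** Let Φ be a subsolution bounded from above. In the first period steer to $r=\sqrt{g_0(p)}$ and $q=Z=H=V=0$. Then $f(p,r)=0$. In the second period use the control of Lemma 4.1(c), with $\varepsilon\le1$.

Let $x^\varepsilon$ be the state at time 2, and let $\bar x^\varepsilon$ be the same point with $V$ replaced by zero. The family $x^\varepsilon$ is tight, and $E|x^\varepsilon-\bar x^\varepsilon|^2\le2\varepsilon^2$. At $\bar x^\varepsilon$ we have $\eta=0$, so

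$$\Phi(2,\bar x^\varepsilon)\le\psi(2,\bar x^\varepsilon)=g_0(p)+4+4m(S).$$

By continuity and tightness, $\Phi(2,x^\varepsilon)-\Phi(2,\bar x^\varepsilon)\to0$ in probability. As Φ is bounded from above, (2.2) gives

$$\Phi(0,x)\le4\mu(S)+\limsup_{\varepsilon\to0}E\,\Phi(2,x^\varepsilon)\le8+g_0(p).$$

**6. The lower bound for Ψ.** Replace λ by $\min(\lambda,k)$, and call the resulting value function $\psi_k$. The new cost is bounded, continuous and at most $l$. Hence $\Psi\ge\psi_k$ by Theorem 1.

Let $e_k(\eta)$ be the expectation of $\min(\lambda,k)$ at time 3 for the solution of (5.1) with constant parameter η. It is continuous on $[0,2]$, by the stability argument of Lemma 2.1. For every control, the pair $(r,\eta)$ at time 2 lies in the compact set

$$\mathcal K=\{(r,\eta):\ |r|\le5,\ f(p,r)\le\eta\le2\}.$$

Therefore

$$\psi_k(0,x)\ge4\mu(S)+\min_{\mathcal K}\big[\nu(r)+4e_k(\eta)\big].$$

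For an increasing sequence of continuous functions on a compact set, the minima converge to the minimum of the limit. It follows that

$$\Psi(0,x)\ge8+\min_{\mathcal K}\big[\nu(r)+D(S)1_{\{\eta>0\}}\big].$$

If $(r,0)\in\mathcal K$, then $f(p,r)=0$ and so $\nu(r)\ge g_0(p)$. If $\eta>0$, the bracket exceeds 1. Thus $\Psi(0,x)\ge8+g_0(p)$. ∎

**COROLLARY.** *Among smooth control-affine problems satisfying (a), there is one with $\psi(0,\cdot)-\Psi(0,\cdot)=1$ on a non-empty open set. There is also one whose value function is finite everywhere and not Borel measurable.*

PROOF: Take $g_0=0$. For the first claim take $g_1=1$. For the second, let $g_1$ be the indicator of the complement of an analytic non-Borel set. Finiteness follows from (2.1). ∎

No other class of test functions can restore duality in the second example, because a supremum of continuous functions is lower semi-continuous.

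## 6. Bounded coefficients

The coefficient in (5.1) is unbounded. With bounded coefficients, the limit on the growth of the cost is Gaussian. We write $\|\sigma\|$ for the operator norm.

**THEOREM 3.** *Fix $T>0$.*

*(a) If $b$ is bounded, $\|\sigma\|\le1$, and $0\le l\le Ce^{a|x|^2}$ with $a<1/(2T)$, then $\psi=\Psi$.*

*(b) Let $a>1/(2T)$ and let $g:\mathbf R\to[0,1]$ be lower semianalytic. There is a smooth control-affine problem in $\mathbf R^{10}$, with $b,\sigma$ and all their derivatives bounded, $\|\sigma\|\le1$ and $0\le l\le Ce^{a|x|^2}$, such that*

$$\Psi(0,x)=0,\qquad\psi(0,x)=g(p)$$

*for all $x=(p,x')$ with $x'$ in a non-empty open set.*

PROOF: (a) Let $k(t)=1/(\delta+(2+\delta)t)$, with $\delta>0$ so small that $k(T)>a$. Then $k'=-(2+\delta)k^2$. For $\gamma=\exp(k(t)|x|^2-Lt)$ we get

$$\frac{A^y\gamma}\gamma\le-\delta k^2|x|^2+2k\|b\|_\infty|x|+nk-L\le\frac{\|b\|_\infty^2+n}\delta-L.$$

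For large $L$ this is a weight with $l=o(\gamma)$, and Theorem 1 applies.

(b) Choose $\delta>0$ with $2a(T-2\delta)>1$. Use the first two periods of §5, with $g_1=g$, compressed into $[0,\delta]$. Replace (5.1) by $dS=dw^4$ on all of $[0,T]$. Let $\beta\ge0$ be smooth, supported in $[T-\delta,T]$, with integral one, and put

$$l=\beta(t)\big(\nu(r)+e^{aS^2}\tanh|V|^2\big).$$

For $t\ge T-\delta$, the conditional expectation of $e^{aS_t^2}$ given the past at time δ is infinite. So $J^u=E\nu(r)$ if $V=0$ almost surely at time δ, and $J^u=\infty$ otherwise.

Step 4 of the preceding proof gives $\psi(0,x)=g(p)$. Step 5, with $r=0$, gives $\Psi(0,x)=0$, because $\psi(\delta,\cdot)$ vanishes where $r=V=0$.

The coordinates $X$, $V$ and $S$ are driven by different components of $w$. Rescaling $X$ and $V$ by a small constant therefore makes $\|\sigma\|\le1$, and it preserves the bound on $l$. ∎

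In contrast with Theorem 2, the value in (b) is infinite at some other points $(t,x)$. We do not decide the case $a=1/(2T)$.

## 7. Conservative systems without a weight

Let $\Gamma_1$ be a smooth positive function on $\mathbf R$. Let $\chi_0(Z,H,V)$ be smooth, compactly supported and $[0,1]$-valued, with $\chi_0=1$ when $|Z|,|H|,|V|\le1$. We now make τ a state variable and set

$$\chi=\sqrt{\Gamma_1(\tau)}\,\chi_0(Z,H,V).$$

Define φ by (4.2) with $\kappa\equiv1$. Consider the following autonomous system in $\mathbf R^8$, with a complex control $|u|\le3$:

$$\begin{aligned}&dp=0,\qquad d\tau=\chi^2dt,\qquad dX=\chi\,dw^1,\qquad dZ=\chi^2u\,dt,\\&dH=\chi^2\big[\zeta(Z)\operatorname{Im}(\bar Zu)-\sin^2\tau\,\tanh X\big]dt,\\&dV=\chi^2V\,dt+\chi\phi\,dB.\end{aligned}\tag{7.1}$$

Any defect is amplified by the unstable drift of $V$, and this eventually slows the clock τ to a halt.

**PROPOSITION 7.1.**

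*(a) For every initial condition and every control, the solution of (7.1) exists for all time, and $\lim_{t\to\infty}\tau_t<\infty$ almost surely.*

*(b) Start from $(p,0)$ at time zero. Let $N,\delta>0$ and $t_N=\int_0^Nd\tau/\Gamma_1(\tau)$. For some control, with probability at least $1-\delta$ we have $\chi_0=1$ on $[0,t_N]$, and hence $\tau_{t_N}=N$.*

PROOF: (a) Points with $\chi_0=0$ are rest points for every control. By pathwise uniqueness, a solution that reaches one stays there. In particular $(Z,H,V)$ remains bounded.

Let $t^*\le\infty$ be the explosion time, and let $G$ be the event that $\tau_t\to\infty$ as $t\uparrow t^*$. On $G$ the factor χ never vanishes. The process $M=e^{-\tau}V$ satisfies

$$dM=e^{-\tau}\chi\phi\,dB,$$

and it tends to zero on $G$. By Lemma 4.2, almost surely on $G$ we have $V\equiv0$ and $\phi\equiv0$. Then $H=0$ and $|Z|\le1$, so $\chi_0\equiv1$. Thus on $G$ the clock agrees with the deterministic solution $\tau^0$ of $\dot\tau=\Gamma_1(\tau)$.

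Let $t(\cdot)$ be the inverse of $\tau^0$, and choose an integer $j$ with $j\pi$ larger than the initial value of τ. For $0\le s\le1$ put

$$W_s=\int_{t(j\pi)}^{t(j\pi+s)}\sqrt{\Gamma_1(\tau^0)}\,dw^1,\qquad v_s=u_{t(j\pi+s)}.$$

Solve (4.1) with these $W,v$ and with $\kappa\equiv1$. Start from the values of $(X,Z,H)$ at time $t(j\pi)$, or from zero if explosion has already occurred.

The time change is deterministic and invertible. So Lemma 4.1(a) applies, with $\mathcal G$ generated by $w$ up to time $t(j\pi)$ and by the other components of $w$. On $G$, this solution of (4.1) coincides with the time-changed solution of (7.1). As $\sin^2$ has period π, its defect vanishes identically there. Since κ has no zeros, $P(G)=0$.

Hence τ is almost surely bounded on $[0,t^*)$. So is the quadratic variation of $X$, which equals the increment of τ. Therefore $X$ converges, all coordinates remain bounded, and $t^*=\infty$.

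(b) First replace $\chi_0$ by 1. The clock is then deterministic on $[0,t_N]$, and we use the time-changed control of Lemma 4.1(c), with $\varepsilon N\le1$. It gives $|Z|\le1$ and $|H|\le1$. Doob's inequality for $M$ gives

$$E\sup_{t\le t_N}|V_t|^2\le8e^{2N}\varepsilon^2\int_0^N\tau^2e^{-2\tau}d\tau\le2e^{2N}\varepsilon^2.$$

Under the same control, the solution of (7.1) agrees with this one until $|V|$ reaches 1. Take ε small. ∎

**THEOREM 4.** *Let $\Gamma:[0,\infty)\to[1,\infty)$ be smooth and non-decreasing, and consider the growth condition*

$$|b(t,x,y)|+|\sigma(t,x,y)|^2\le C\,\Gamma(|x|). \tag{7.2}$$

*(a) If $\int_0^\infty dr/\Gamma(r)=\infty$, every system satisfying (7.2) has a weight, and $\psi=\Psi$ for every bounded continuous cost $l\geq0$.*

*(b) If $\int_0^\infty dr/\Gamma(r)<\infty$, there is a smooth, autonomous, conservative, control-affine system in $\mathbf R^8$ which satisfies (7.2) and has no weight on $[0,2]$. For this system and $T=2$, every upper semi-continuous $g:\mathbf R\to[0,1]$ occurs as*

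$$\psi\big(0,(p,0)\big)=g(p)$$

*for some bounded smooth cost $l(t,x)\ge0$.*

PROOF: (a) Put $\langle x\rangle=\sqrt{1+|x|^2}$ and $\gamma_0=1+\int_0^{\langle x\rangle}dr/\Gamma(r)$. This function tends to infinity. The integral is concave in its upper limit, and $D^2\langle x\rangle\le I$. Hence

$$A^y\gamma_0\le\frac{|b|+\frac12|\sigma|^2}{\Gamma(\langle x\rangle)}\le C.$$

So $e^{-(C+1)t}\gamma_0$ is a weight, and Theorem 1 applies.

(b) In (7.1) take $\Gamma_1(\tau)=c_1\Gamma(\sqrt{1+\tau^2}-1)$, with $c_1$ chosen so that $\int_0^\infty d\tau/\Gamma_1=1$. Then (7.2) holds, and the system is conservative by Proposition 7.1(a). Since $t_N<1$ and τ is non-decreasing, Proposition 7.1(b) gives

$$\sup_{u\in\mathcal U}P(\tau_1\ge N)=1\quad\text{for every }N \tag{7.3}$$

from the initial state $(p,0)$. By (2.1), there is no weight.

Being upper semi-continuous, $g$ is the pointwise limit of smooth functions $g^{(k)}$ with $g\le g^{(k)}\le2$. Take a smooth partition of unity $(\pi_k)_{k\ge1}$ on $\mathbf R$, with $\pi_1$ supported in $(-\infty,2)$ and $\pi_k$ supported in $(k-1,k+1)$ for $k\ge2$. Put

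$$L(p,\tau)=\sum_k\pi_k(\tau)g^{(k)}(p),\qquad l=\beta_2(t)L(p,\tau),$$

with $\beta_2$ as in §5. Since $L\ge g$, every control costs at least $g(p)$. Since $L\le2$ and $L(p,\tau)\to g(p)$ as $\tau\to\infty$, relation (7.3) shows that the infimum is $g(p)$. ∎

By Lemma 2.1, upper semi-continuity in (b) is necessary. If $g$ is the indicator of a closed nowhere dense set, the lower semi-continuous function $\Psi(0,(\cdot,0))$ vanishes identically. The gap then equals 1 on that set, which may have positive length.

*Remark.* If convexity of $Y$ is given up, the loss of tightness in (7.3) does not depend on the choice of filtration. Delete $X$ and $H$, let $Z$ be real, and take $Y=\{-1,1\}$ and $\phi=Z$. No control on any filtered space keeps $Z\equiv0$ while the clock runs, so the proof of Proposition 7.1(a) needs only Lemma 4.2. Rapid deterministic switching keeps $|Z|\le\varepsilon$, which gives part (b).

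## 8. Termination in place of discounting

Finally let $T=\infty$, and kill the process at a rate $c(x)\ge0$, so that

$$J^u(x)=E\int_0^\infty\exp\Big(-\int_0^tc(x_s)\,ds\Big)\,l(x_t)\,dt.$$

In [8] the rate is bounded away from zero. One might hope that it is enough for the life-time to be finite under every control.

**THEOREM 5.** *For every closed set $F\subset\mathbf R$ there is an autonomous control-affine problem in $\mathbf R^8$ with the following properties.*

*(a) The functions $b,\sigma,c,l$ are smooth and bounded together with all their derivatives, and $0\le l\le c$.*

*(b) The life-time is almost surely finite for every initial state and every control.*

*(c) $\psi(p,0)=1_F(p)$ for all $p$.*

*In particular, if $F$ is neither empty nor the whole line, ψ is not the supremum of any family of continuous functions.*

PROOF: Use (7.1) with $\Gamma_1\equiv1$. Let $f\ge0$ be a bounded smooth function with bounded derivatives and zero set $F$, and put

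$$l=1-\chi_0^2,\qquad c=l+f(p).$$

Property (a) is clear. By Proposition 7.1(a), $\int_0^\infty\chi_0^2\,dt<\infty$ almost surely. Hence $\int_0^\infty c\,dt=\infty$, which is (b).

If $p\in F$, then $l=c$ along the trajectory, and every control costs exactly 1.

If $p\notin F$, use the control of Proposition 7.1(b), for which now $t_N=N$. Since $l\le c$, the discounted cost of every path is at most 1. With probability at least $1-\delta$, the function $l$ vanishes on $[0,N]$, and the discounted cost is then at most $e^{-Nf(p)}$. Thus

$$\psi(p,0)\le\delta+e^{-Nf(p)}.$$

Let $\delta\to0$ and $N\to\infty$. ∎

We make no claim that the dimensions of these examples are minimal.

## References

1. D. Angeli and E. D. Sontag, *Forward completeness, unboundedness observability, and their Lyapunov characterizations*, Systems Control Lett. **38** (1999), 209–217.
2. P. Bank and F. de Feo, *Duality methods in stochastic optimal control*, arXiv:2602.17823.
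3. D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.
4. A. G. Bhatt and V. S. Borkar, *Occupation measures for controlled Markov processes: characterization and optimality*, Ann. Probab. **24** (1996), 1531–1562.
5. R. Buckdahn, D. Goreac and M. Quincampoix, *Stochastic optimal control and linear programming approach*, Appl. Math. Optim. **63** (2011), 257–276.
6. A. M. G. Cox and B. A. Robinson, *SDEs with no strong solution arising from a problem of stochastic control*, Electron. J. Probab. **28** (2023), 1–24.
7. N. El Karoui and X. Tan, *Capacities, measurable selection and dynamic programming, Part II: Application in stochastic control problems*, arXiv:1310.3364.
8. W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, Report LCDS/CCS 88-2, Brown University, 1988; SIAM J. Control Optim. **27** (1989), 1136–1155. Statement numbers refer to the report.
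9. M. Hairer, M. Hutzenthaler and A. Jentzen, *Loss of regularity for Kolmogorov equations*, Ann. Probab. **43** (2015), 468–527.
10. G. Johnson and L. L. Helms, *Class D supermartingales*, Bull. Amer. Math. Soc. **69** (1963), 59–62.
11. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
12. N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields **117** (2000), 1–16.
13. T. G. Kurtz and R. H. Stockbridge, *Existence of Markov controls and characterization of optimal Markov controls*, SIAM J. Control Optim. **36** (1998), 609–653.
14. Y. Lin, E. D. Sontag and Y. Wang, *A smooth converse Lyapunov theorem for robust stability*, SIAM J. Control Optim. **34** (1996), 124–160.
15. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
16. B. S. Tsirelson, *An example of a stochastic differential equation having no strong solution*, Theory Probab. Appl. **20** (1975), 416–418.
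17. H. Wang and J. Zhang, *Forward backward SDEs in weak formulation*, arXiv:1712.08982.
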